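# Matrix Sensing with the Optimal Loss: The Exact RIP Threshold over All Losses and Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

For the mean squared error (MSE), the largest restricted isometry (RIP) threshold that excludes spurious local minima in factorized matrix sensing is $1/2$. We determine how far a change of objective can move this threshold. We allow every continuous function of the residual and the factor that satisfies a growth condition. In rank $r\ge3$ the best achievable threshold is exactly
$$\delta_r=\frac{1}{1+\sqrt{1-1/r}},$$
and in ranks one and two it equals $0.663$ and $0.585$ to three decimals. It is attained by the unsquared residual norm with weight decay, and the guarantee is stable under noise. Above it, every objective in the class has a spurious local minimum on some instance. When the search rank is $4/3$ of the true rank, the optimal threshold is exactly $2/3$. In contrast, no loss of the residual alone improves on MSE, and the kernel loss at fixed bandwidth has threshold $1/5$.

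## 1 Introduction

Phase retrieval, recommender systems and power system estimation all lead to the recovery of a low-rank matrix from linear measurements. In matrix sensing one observes $b=\mathcal A(M^*)+w\in\mathbb R^m$, where $M^*\succeq0$ is $n\times n$ with rank at most $r^*$ and $w$ is noise. The Burer–Monteiro approach fixes a search rank $r\ge r^*$ and solves
$$\min_{X\in\mathbb R^{n\times r}}\ \Phi\big(v(X),X\big),\qquad v(X)=\mathcal A(XX^\top)-b. \tag{1}$$

The usual choice is the MSE, $\Phi=\|v\|^2$. It has no spurious local minima when the RIP constant $\delta$ is small (Bhojanapalli et al., 2016; Ge et al., 2017). The sharp condition is $\delta<1/(1+\sqrt{r^*/r})$, which reads $\delta<1/2$ for $r=r^*$ (Zhang et al., 2019; Zhang, 2021; McRae and Zhang, 2026). Nuclear norm minimization succeeds up to $1/\sqrt2$ under RIP of order $2r^*$ (Cai and Zhang, 2014).

Several works ask whether a different objective can narrow this gap. Ma et al. (2024) add high-order losses and obtain stronger negative curvature far from $M^*$. Song and Ma (2025) propose a kernel loss and a combined loss, and raise the general question of how the loss affects the RIP constant at which spurious minima disappear. McRae and Zhang (2026) show that adding weight decay to the MSE leaves the threshold unchanged for every penalty level. To our knowledge, no objective of the form (1) was known to pass $1/2$ at $r=r^*$, and no limit valid for all such objectives was known.

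This paper makes three contributions.

1. For $r=r^*$, we find the optimal threshold over all objectives (1) in every rank, together with a simple objective that attains it.
2. For $r^*<r\le 4r^*/3$, we prove the threshold $1/(2-\sqrt{1-r^*/r})$. It is exactly optimal when $r(r-r^*)$ is a perfect square, and asymptotically optimal otherwise.
3. We show that dependence on $X$ is necessary for any gain, and we compute the threshold of the kernel loss.

The optimal objective is a factorized square-root LASSO (Belloni et al., 2011; Klopp, 2014), an estimator introduced to avoid tuning to the noise level. Shrinkage and adaptive regularization are also known to improve iterative thresholding algorithms (Liu and Barber, 2020; Axiotis and Sviridenko, 2022). Our results concern all second-order critical points of one fixed function.

## 2 Preliminaries

### 2.1 RIP Conditions

The operator $\mathcal A$ is *$\delta$-RIP* if
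$$(1-\delta)\|E\|_F^2\le\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_F^2$$
for all symmetric $E$ of rank at most $r+r^*$. We always take $0<\delta<1$ and write $q=r-r^*$. The set of positive semidefinite matrices of rank at most $k$ is $\mathcal M_k$. For $M\in\mathcal M_r$, the vector $\sigma(M)$ lists its $r$ largest eigenvalues. In a noiseless instance, a local minimizer $X$ is *spurious* if $XX^\top\ne M^*$.

### 2.2 Admissible Objectives

A continuous function $\Phi:\mathbb R^m\times\mathbb R^{n\times r}\to\mathbb R$ is *admissible* if one of the following holds:

- **(G1)** $\Phi(v,X)\to\infty$ as $\|v\|\to\infty$, uniformly in $X$.
- **(G2)** $\Phi(v,X)\to\infty$ as $\|X\|_F\to\infty$, uniformly in $v$, and $t\mapsto\Phi(tv,X)$ is nondecreasing for $t\ge0$.

These conditions exclude objectives that avoid spurious minima by descending to infinity. Condition (G1) covers any coercive loss plus any regularizer that is bounded below. Condition (G2) covers the usual bounded robust losses with weight decay. We assume no smoothness, convexity, symmetry or additive form, and $\Phi$ may depend on $n,m,r,r^*,\delta$.

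We say that a class of objectives *fails at $\delta$* if there is $C=C(r,r^*,\delta)$ with the following property. For all $n\ge r+r^*$ and $m\ge\min\{n(n+1)/2,\,Cnr\}$, each objective in the class has a spurious local minimizer on some noiseless $\delta$-RIP instance of that size.

### 2.3 The Square-Root Loss and the Kernel Loss

For $c>0$, let
$$f_c(X)=\|\mathcal A(XX^\top)-b\|+c\|X\|_F^2. \tag{2}$$
A *second-order critical point* of $f_c$ is a point where either $v(X)=0$, or $\nabla f_c=0$ and $\nabla^2f_c\succeq0$. Every local minimizer is such a point.

We call $f_c$ *stably benign at $\delta$* if there is $C=C(r,r^*,\delta,c)$ such that, for every $\delta$-RIP instance of every size, all second-order critical points satisfy
$$\|XX^\top-M^*\|_F\le C\|w\|.$$
In particular, recovery is exact when $w=0$, despite the penalty.

The kernel loss of Song and Ma (2025), with bandwidth $h$, is
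$$L_h(v)=-\frac1m\sum_{i=1}^m\log\Big(\frac1m\sum_{j=1}^m e^{-(v_i-v_j)^2/h^2}\Big).$$

## 3 Main Result

Define the quartic polynomial
$$P_{\kappa,H}(x)=(H+x-x^2)^2-\big((\kappa-1)H-\kappa x^2\big)(x^2+r-1),$$
and set
$$\kappa_r=\sup\big\{\kappa>1:\ P_{\kappa,H}>0\text{ on }[0,\sqrt H]\text{ for some }H>r(\kappa-1)\big\},\qquad \delta_r=\frac{\kappa_r-1}{\kappa_r+1}.$$

**Theorem 3.1 (Optimal RIP threshold).** *Let $r=r^*$.*

**(A)** *If $\delta<\delta_r$, then $f_c$ is stably benign at $\delta$ for some $c=c(r,\delta)$.*

**(B)** *If $\delta>\delta_r$, then the class of all admissible objectives fails at $\delta$.*

**(C)** *For $r\ge3$,*
$$\delta_r=\frac1{1+\sqrt{1-1/r}},$$
*and one may take $c=\sqrt{\delta_r(1+\delta)}/r$ in (A). Numerically, $\delta_1\approx0.663$ and $\delta_2\approx0.585$.*

The proof is in Appendices A–C. Thus the barrier $1/2$ can be passed in every rank without adding a variable. Since $\delta_r=\frac12+\frac1{8r}+O(r^{-2})$, it cannot be passed by a margin independent of the rank.

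The gain arises because a critical point of (2) is subject to the effective penalty $c\|v\|$. This vanishes at the ground truth and is proportional to the error elsewhere. It shrinks wrongly chosen components of $X$ until they become unstable, but it also biases the correct components. The threshold $\delta_r$ balances the two effects.

For (B), no single counterexample can work, since $\Phi$ may be tailored to it. We show instead that a benign objective induces a function that strictly increases along a large family of curves. Above $\delta_r$, the tangents to these curves positively span the whole space at some point, which is impossible.

## 4 The Threshold When $r>r^*$

A small proportion of extra columns gives a gain that does not decay with the rank.

**Theorem 4.1 (Mild overparameterization).** *Let $r^*<r\le4r^*/3$, and set*
$$\underline\delta=\frac1{2-\sqrt{q/r}},\qquad \overline\delta=\min_{k\in\{1,\dots,r^*-1\}}\Bigg(1+\sqrt{\frac{k(r^*-k)}{r(q+k)}}\Bigg)^{-1}.$$

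**(A)** *If $\delta<\underline\delta$, then $f_c$ with $c^2=(1+\delta)\sqrt{q/r}/(2r)$ is stably benign at $\delta$.*

**(B)** *If $\delta>\overline\delta$, then the class of all admissible objectives fails at $\delta$.*

**(C)** *If $rq$ is a perfect square, then $\overline\delta=\underline\delta$. In general, $\overline\delta-\underline\delta\to0$ as $r\to\infty$ with $r/r^*$ fixed.*

The proof is in Appendix D. For $r=(1+\varepsilon)r^*$, the gain over $1/2$ is of order $\sqrt\varepsilon$, whereas the MSE gains only order $\varepsilon$.

## 5 Comparison with the MSE Loss and the Kernel Loss

**Theorem 5.1 (Losses of the residual alone).** *The class of continuous objectives $\Phi(v,X)=L(v)$ with $L(0)=\min L$ fails at every $\delta>1/(1+\sqrt{r^*/r})$.*

This covers the Huber, $\ell_p$, high-order, kernel and combined losses.

The kernel loss is unchanged when a constant is added to all residuals. It is therefore natural to study it for *centered* operators, whose range is orthogonal to the all-ones vector.

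**Theorem 5.2 (Threshold of the kernel loss).** *Let $r=r^*$ and $w=0$, and consider $L_h(v(X))$ for centered $\delta$-RIP operators.*

**(A)** *If $\delta<1/5$, $R>0$ and $m\ge m_0(\delta,R/h)$, then every second-order critical point with $\|XX^\top-M^*\|_F\le R$ satisfies $XX^\top=M^*$.*

**(B)** *If $\delta>1/5$ and $n\ge2r$, then for all large $m$ some instance has a spurious local minimizer with $\|XX^\top-M^*\|_F\le C(r,\delta)\,h$.*

Both proofs are in Appendix E. In this regime, the kernel loss gives a large residual half the weight of a small one. This doubles the effective condition number.

**Table 1.** Sharp RIP thresholds, for any integer $j\ge1$.

| $(r^*,r)$ | MSE (the best loss of the residual alone) | Best admissible objective, attained by (2) |
|---|---|---|
| $(1,1)$ | $1/2$ | $0.663$ |
| $(2,2)$ | $1/2$ | $0.585$ |
| $(3,3)$ | $1/2$ | $0.551$ |
| $(8j,9j)$ | $0.515$ | $3/5$ |
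| $(3j,4j)$ | $0.536$ | $2/3$ |

## 6 Conclusion

Neither a new loss of the residual nor weight decay on the MSE improves the worst-case RIP threshold. The square-root loss with weight decay does, and for $r=r^*$ no admissible objective does better. Our results leave open the boundary case $\delta=\delta_r$, the exact threshold for $r>4r^*/3$, and objectives that use $\mathcal A$ or $b$ other than through the residual.

# Appendix

## A Second-Order Critical Points of the Square-Root Loss

The first lemma examines a gradient step $M-S$ from a critical point, in the spirit of Ha et al. (2020).

**Lemma A.1.** *Let $M\in\mathcal M_r$, $M^*\in\mathcal M_{r^*}$ and a symmetric $S$ act on a space of dimension at most $r+r^*$. Let $E=M-M^*$, $\lambda\ge0$ and $\kappa>1$. Suppose that*
$$\langle S-E/\kappa,\,S-E\rangle\le0,\qquad (S+\lambda I)M=0,\qquad S+\lambda I\succeq-\sigma_r(M)I. \tag{3}$$
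*Then $\langle S,E\rangle\ge\|E\|_F^2/\kappa$, and the following hold.*

*(a) If $\operatorname{rank}M<r$, then $\langle S,E\rangle\le\kappa r^*\lambda^2$.*

*(b) If $\operatorname{rank}M=r$, put $\eta=\langle S,E\rangle-r\lambda^2$. There are $x\ge0$ and $a>0$, with $x^2\le\eta$ and $a\ge\lambda$, such that*
$$(\kappa-1-2\tau)(\eta-x^2)+\tau^2(r\lambda^2+x^2)\ \ge\ (q+x^2/a^2)(a+\tau\lambda)^2\quad\text{for all }\tau\ge0. \tag{4}$$
*If $\lambda>0$, one can take $a\le\max\{\lambda,x\}$.*

*Proof.* The first condition in (3) places $S$ in the ball with diameter $[E/\kappa,E]$. This gives the lower bound on $\langle S,E\rangle$.

(a) Here $S+\lambda I\succeq0$, so $\langle S+\lambda I,E\rangle=-\langle S+\lambda I,M^*\rangle\le0$. Since $M^*-M$ has at most $r^*$ positive eigenvalues,
$$\langle S,E\rangle\le\lambda\operatorname{tr}(M^*-M)\le\lambda\sqrt{r^*}\|E\|_F\le\lambda\sqrt{\kappa r^*\langle S,E\rangle}.$$

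(b) With respect to the range and kernel of $M$, write $S=(-\lambda I_r)\oplus(-T)$. The eigenvalues $t_j$ of $T$ are at most $\lambda+\sigma_r(M)$. Put $x=\|T\|_F$. Take $a=\max\{\lambda,\max_jt_j\}$ if $\lambda>0$, and $a=\sigma_r(M)$ otherwise. In both cases $\lambda\le a\le\lambda+\sigma_r(M)$ and $t_j\le a$.

Let $D=E-S$. Then $\langle S,D\rangle=\eta-x^2$, and the first condition in (3) reads $\|D\|_F^2\le(\kappa-1)\langle S,D\rangle$. Hence $x^2\le\eta$, and the left side of (4) is at least
$$\|D-\tau S\|_F^2=\|Z-M^*\|_F^2\ge\operatorname{dist}(Z,\mathcal M_{r^*})^2,\qquad Z=M-(1+\tau)S.$$

The eigenvalues of $Z$ form two groups: $r$ eigenvalues that are at least $a+\tau\lambda$, and the numbers $(1+\tau)t_j$. The squared distance is the sum of their squares after deleting at most $r^*$ positive ones. If $i$ eigenvalues are deleted from the second group, at least $q+i$ remain in the first.

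Each deleted index $j$ satisfies $0<(1+\tau\lambda/a)t_j\le a+\tau\lambda$. Each remaining index satisfies $(1+\tau\lambda/a)|t_j|\le(1+\tau)|t_j|$. The squared distance is therefore at least $q(a+\tau\lambda)^2+x^2(1+\tau\lambda/a)^2$. ∎

Call a pair $\kappa>1$, $H>0$ *safe* if $H+r>\kappa r^*$ and there are no $x\in[0,\sqrt H]$ and $a\in[1,\max\{1,x\}]$ with
$$(\kappa-1-2\tau)(H-x^2)+\tau^2(r+x^2)\ge(q+x^2/a^2)(a+\tau)^2\quad\text{for all }\tau\ge0. \tag{5}$$
Safe pairs form an open set, because solutions $(x,a)$ of (5) are locally bounded and (5) passes to limits.

**Proposition A.2.** *If $\big(\frac{1+\delta}{1-\delta},H\big)$ is safe and $c^2=(1+\delta)/(H+r)$, then $f_c$ is stably benign at $\delta$.*

*Proof.* Let $X$ be second-order critical, and put $M=XX^\top$, $E=M-M^*$ and $v=\mathcal A(E)-w$. If $v=0$, then $\|E\|_F\le\|w\|/\sqrt{1-\delta}$. It remains to exclude the case $v\ne0$ and $\|w\|<\varepsilon\|E\|_F$, for a small $\varepsilon=\varepsilon(r,r^*,\delta,H)$.

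Put $K=\mathcal A^*v+c\|v\|I$. The optimality conditions imply
$$KX=0,\qquad 2\langle K,UU^\top\rangle+\|\mathcal A(XU^\top+UX^\top)\|^2\ge0\quad\text{for all }U,$$
where we dropped a nonpositive term of the Hessian. Take $U=zy^\top$, with unit vectors satisfying $X^\top z=0$ and $\|Xy\|^2=\sigma_r(M)$. This gives $K\succeq-(1+\delta)\sigma_r(M)I$.

Let $V$ be the sum of the ranges of $M$ and $M^*$, and let $S_0$ be the compression of $\mathcal A^*v$ to $V$. RIP holds for all symmetric matrices supported on $V$. Therefore, with $\delta'=\delta+2\varepsilon$,
$$\|S_0-E\|_F\le\delta\|E\|_F+\sqrt{1+\delta}\,\|w\|\le\delta'\|E\|_F.$$
So (3) holds on $V$ for
$$S=\frac{S_0}{1+\delta'},\qquad\lambda=\frac{c\|v\|}{1+\delta'}>0,\qquad\kappa'=\frac{1+\delta'}{1-\delta'}.$$

Moreover $\langle S_0,E\rangle=\langle v,v+w\rangle=(1+O(\varepsilon))\|v\|^2$. Hence $H':=\langle S,E\rangle/\lambda^2-r=H+O(\varepsilon)$. For small $\varepsilon$ the pair $(\kappa',H')$ is safe. After division by $\lambda^2$, each case of Lemma A.1 contradicts this. ∎

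## B An Obstruction for All Admissible Objectives

Fix $1<\kappa<\frac{1+\delta}{1-\delta}$, and put $\gamma=1/(\kappa-1)$ and $\nu=\kappa(1-\delta)<1+\delta$. For a symmetric $D\ne0$, define
$$Q_D(E)=\min_{s\in\mathbb R}\big\{\|E-sD\|_F^2+\gamma s^2\|D\|_F^2\big\}=\|E\|_F^2-\Big(1-\frac1\kappa\Big)\frac{\langle D,E\rangle^2}{\|D\|_F^2}. \tag{6}$$
The minimizer $s(E)$ is linear in $E$, and $\|E\|_F^2/\kappa\le Q_D(E)\le\|E\|_F^2$. Rank-one perturbations of this kind also underlie the MSE counterexamples of McRae and Zhang (2026).

**Lemma B.1 (Realization).** *Let $D$ be supported on a subspace $V$ with $\dim V\le3r$, and let $m\ge\min\{n(n+1)/2,\,C(\kappa,\delta)nr\}$. There is a $\delta$-RIP operator with $\|\mathcal A(E)\|^2\ge\nu Q_D(E)$ whenever $\operatorname{rank}E\le r+r^*$, and with equality whenever $E$ is supported on $V$.*

*Proof.* If $m\ge n(n+1)/2$, take a square root of the form $\nu Q_D$. Otherwise let $E_V$ be the compression of $E$ to $V$. Then $Q_D(E)=Q_D(E_V)+\|E-E_V\|_F^2$, and $E-E_V$ has rank at most $4r$.

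Realize $\nu Q_D(E_V)$ exactly with $O(r^2)$ measurements. To $E-E_V$ apply a map $\mathcal G$ satisfying $\nu\|Z\|_F^2\le\|\mathcal G(Z)\|^2\le(1+\delta)\|Z\|_F^2$ for $\operatorname{rank}Z\le4r$. A scaled Gaussian map with $O_{\kappa,\delta}(nr)$ rows has this property with positive probability (Candès and Plan, 2011). ∎

Let $\Phi$ be admissible. For $u\ge0$ and $\sigma\in\mathbb R_+^r$, define
$$\ell(u,\sigma)=\min\{\Phi(v,X):\ \|v\|^2\ge\nu u,\ \ X^\top X\text{ has eigenvalues }\sigma\}.$$
Under (G1) the minimization can locally be restricted to a compact set, and under (G2) to $\|v\|^2=\nu u$. So the minimum is attained and $\ell$ is continuous. It is nondecreasing in $u$ and symmetric in $\sigma$. For a noiseless instance, put
$$F(X)=\ell\big(\|v(X)\|^2/\nu,\ \sigma(XX^\top)\big)\le\Phi(v(X),X).$$

**Lemma B.2 (Rotation).** *If $F$ has a spurious local minimizer on a $\delta$-RIP instance with $M^*\ne0$, then (1) has one on a $\delta$-RIP instance of the same size.*

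*Proof.* Let $\hat X$ be the minimizer and $\hat v\neq0$ its residual. Let $(v_0,X_0)$ attain the minimum defining $F(\hat X)$. Then $X_0=O_1\hat XO_2$ for orthogonal $O_1,O_2$. After conjugating the instance by $O_1$, we may assume $\hat X=X_0$.

Suppose $\|v_0\|=\|\hat v\|$. Compose $\mathcal A$ with an orthogonal map sending $\hat v$ to $v_0$. This preserves $F$ and the RIP constant. Now (1) dominates $F$ and equals it at $\hat X$, so $\hat X$ is a local minimizer of (1).

Suppose $\|v_0\|>\|\hat v\|$. For $(v,X)$ near $(v_0,\hat X)$ we have $\Phi(v,X)\ge F(X)\ge\Phi(v_0,\hat X)$. Thus $(v_0,\hat X)$ is a local minimizer of $\Phi$ itself. Scale up $M^*$ until the residual at $\hat X$ has norm $\|v_0\|$, and then rotate this residual to $v_0$. ∎

**Lemma B.3 (Monotone curves).** *Suppose that, at a size allowed by Lemma B.1, problem (1) has no spurious local minimizer on any noiseless $\delta$-RIP instance. Let $M^*\in\mathcal M_{r^*}$ and $D$ be nonzero diagonal matrices supported on the first $r+r^*$ coordinates. Put*
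$$u(M,s)=\|M-M^*-sD\|_F^2+\gamma s^2\|D\|_F^2,\qquad g(s)=\min_{M\in\mathcal M_r}\ell\big(u(M,s),\sigma(M)\big).$$
*Then $g$ is strictly increasing on $[0,\infty)$.*

*Proof.* The growth conditions make $g$ well defined and continuous. It also attains its minimum on every half-line $[s_1,\infty)$. Under (G1) this holds because $g(s)\to\infty$. Under (G2), the matrices $M$ that give a value at most $g(s_1)$ form a bounded set, and on this set $u(M,s)$ increases in $s$ for large $s$.

So if $g$ is not strictly increasing, it has a local minimizer $s_0>0$. Let $M_0$ attain $g(s_0)$. Take $\mathcal A$ from Lemma B.1, with $V$ spanned by the ranges of $M^*$, $D$ and $M_0$. We regard $F$ as a function of $M=XX^\top$.

*Case 1: $s(M_0-M^*)=s_0$.* Then $M_0\ne M^*$, and for $M\in\mathcal M_r$ near $M_0$,
$$F(M)\ge\ell\big(Q_D(M-M^*),\sigma(M)\big)\ge g\big(s(M-M^*)\big)\ge g(s_0)=F(M_0).$$

*Case 2: $s(M_0-M^*)\ne s_0$.* Then $u_0:=u(M_0,s_0)>Q_D(M_0-M^*)$. There is $s'$ near $s_0$ with $u(M_0,s')<u_0$ and $g(s')\ge g(s_0)$. Given $(u,\sigma)$ near $(u_0,\sigma(M_0))$, choose $M$ near $M_0$ with eigenvalues $\sigma$. Since $u\ge u(M,s')$,
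$$\ell(u,\sigma)\ge g(s')\ge\ell(u_0,\sigma(M_0)).$$
So $(u_0,\sigma(M_0))$ is a local minimizer of $\ell$. Scale up $M^*$ until $Q_D(M_0-M^*)=u_0$.

In both cases $M_0$ is a spurious local minimizer of $F$. By Lemma B.2, this contradicts the hypothesis. ∎

**Proposition B.4 (Obstruction).** *Let $k\in\{1,\dots,r^*\}$, $e\ge0$ and $p>0$. Put*
$$N=q+k+(r^*-k)e^2+kp^2,\qquad\Gamma=q+k-(r^*-k)e,$$
$$\eta_0=k+\gamma N,\qquad\Omega=\sqrt{r^*(\eta_0/\gamma-q)}-q.$$
*Suppose that*
$$\Gamma\ge0,\qquad\Omega>0,\qquad\gamma N-kp+\Gamma\eta_0/\Omega<0. \tag{7}$$
*Then the class of admissible objectives fails at every $\delta$ with $\frac{1+\delta}{1-\delta}>\kappa$.*

*Proof.* Choose $\beta<1$ close to $1$, replace $\eta_0$ by $k\beta^2+\gamma N$, and update $\Omega$. By continuity, $\Omega>0$ and
$$\gamma N-k\beta p+\Gamma\eta_0/\Omega<0. \tag{8}$$
Suppose that some admissible $\Phi$ satisfies the hypothesis of Lemma B.3. Define the continuous function
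$$G(y,\eta)=\min_{\sigma\in\mathbb R^r_+}\ell(\|\sigma-y\|^2+\eta,\ \sigma).$$
If the first $r$ diagonal entries $y(s)$ of $M^*+sD$ are its $r$ largest, the Hoffman–Wielandt inequality gives
$$g(s)=G(y(s),\eta(s)),\qquad\eta(s)=\sum_{i>r}(M^*+sD)_{ii}^2+\gamma s^2\|D\|_F^2.$$
So the single function $G$ strictly increases along every such curve.

*Step 1: curves through a point.* Let $z=(y,\eta)$ be near $z_0=(\mathbf 1,\eta_0)$. We construct curves that pass through $z$ at $s=1$. In each, $D$ has first diagonal entries $d\in\mathbb R^r$, and $M^*$ has first diagonal entries $y-d$. Entries not mentioned are zero.

- **Type I.** Choose $I\subset\{1,\dots,r\}$ with $|I|=q$, and $e'>-1$ with $\gamma(q+r^*e'^2)<\eta_0$. Set $d_i=y_i$ on $I$ and $d_i=-e'$ off $I$. Set $D_{r+1,r+1}=-\theta$, where $\theta>0$ solves $(1+\gamma)\theta^2+\gamma\|d\|^2=\eta$. The velocity at $s=1$ is $(d,\,2\eta)$.
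- **Type II.** Choose $I$ with $|I|=q+k$. Set $d_i=y_i$ on $I$ and $d_i=-e$ off $I$. On the next $k$ coordinates, set $D_{ii}=-p$ and $M^*_{ii}=\beta'+p$, where $\beta'$ near $\beta$ solves $k\beta'^2+\gamma\|D\|_F^2=\eta$. The velocity at $s=1$ is $\big(d,\,2(\gamma\|D\|_F^2-k\beta'p)\big)$.

In both types, $M^*\succeq0$ has rank $r^*$, and the first $r$ entries of $M^*+sD$ are its largest for $s$ near $1$. Each choice of parameters gives a velocity field that is continuous near $z_0$.

*Step 2: the velocities at $z_0$ lie in no closed half-space through the origin.* Suppose that $\sum_{i=1}^r\xi_i\dot y_i+\xi_0\dot\eta/2\ge0$ for all these velocities $(\dot y,\dot\eta)$. Let $\bar\xi$ be the mean of $\xi_1,\dots,\xi_r$.

Averaging Type I over $I$ gives $\bar\xi\,(q-r^*e')+\xi_0\eta_0\ge0$. As $e'$ varies, $q-r^*e'$ covers an interval $(-\Omega,\varepsilon)$ with $\varepsilon>0$. Hence $\xi_0\ge0$ and $\bar\xi\le\xi_0\eta_0/\Omega$. Moreover, $\xi_0=0$ forces $\bar\xi=0$.

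Averaging Type II over $I$ gives
$$0\le\bar\xi\,\Gamma+\xi_0(\gamma N-k\beta p)\le\xi_0\big(\Gamma\eta_0/\Omega+\gamma N-k\beta p\big).$$
By (8), $\xi_0=0$, and so $\bar\xi=0$.

The unaveraged inequalities now say that $\sum_{i\in I}\xi_i\ge0$ for all $I$ of size $q$ or $q+k$. These sums average to zero, so they all vanish. If either size lies strictly between $0$ and $r$, it follows that $\xi=0$.

The remaining case is $q=0$ and $k=r$. There the Type I construction works for every small $d\in\mathbb R^r$. Including these curves gives $\xi=0$ again.

*Step 3: contradiction.* By compactness of the unit sphere, there are finitely many of the fields and a closed ball $B$ centered at $z_0$ with the following property. At each $z\in B$, every unit vector has negative inner product with one of these fields.

Let $z$ maximize $G$ on $B$. If $z$ is on the boundary, choose a field that points strictly into $B$; otherwise choose any field. The corresponding curve stays in $B$ for $s$ slightly above $1$, and $G$ strictly increases along it. This contradicts maximality. ∎

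**Corollary B.5.** *Let $1\le k<r^*$ be an integer. The class of admissible objectives fails at $\delta$ whenever*
$$\frac{1+\delta}{1-\delta}>1+2\sqrt{\frac{r(q+k)}{k(r^*-k)}}.$$

*Proof.* Take $\kappa$ strictly between the two sides. Put
$$e=\frac{q+k}{r^*-k},\qquad p^2=\frac{r(q+k)}{k(r^*-k)}.$$
Then $\Gamma=0$ and $N=2kp^2$, so $\gamma N<kp$. Also $\eta_0/\gamma-q>(r^*-k)e^2\ge q^2/r^*$, so $\Omega>0$. Thus (7) holds. ∎

## C Proof of Theorem 3.1

We use two facts. First, $P_{\kappa,H}(\sqrt H)>0$. Second, on $[0,\sqrt H]$,
$$\partial_\kappa P_{\kappa,H}(x)=-(H-x^2)(x^2+r-1)\le0. \tag{9}$$

### C.1 Part (A)

Let $\kappa=\frac{1+\delta}{1-\delta}<\kappa_r$. By (9), there is $H>r(\kappa-1)$ with $P_{\kappa,H}>0$ on $[0,\sqrt H]$. We show that $(\kappa,H)$ is safe. The inequality $H+r>\kappa r$ is immediate.

Suppose (5) holds, and put $\omega=\min\{1,x\}\le x/a$. Since $q=0$, the right side of (5) is at least $(x+\tau\omega)^2$. So for all $\tau\ge0$,
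$$(\kappa-1)H-\kappa x^2-2\tau(H-x^2+x\omega)+\tau^2(r+x^2-\omega^2)\ge0.$$
Minimizing over $\tau$ gives
$$(H-x^2+x\omega)^2\le\big((\kappa-1)H-\kappa x^2\big)(r+x^2-\omega^2).$$
For $x\ge1$ this says $P_{\kappa,H}(x)\le0$. For $x\le1$ it implies $H\le r(\kappa-1)$. Both are false, so Proposition A.2 applies.

### C.2 The Value of $\kappa_r$ for $r\ge3$

For $r\ge2$, put
$$t=\sqrt{\frac r{r-1}},\qquad\bar\kappa=1+2t,\qquad x_0=\sqrt{r(r-1)},\qquad\bar H=(1+t)x_0^2.$$
Using $tx_0=r$, we obtain
$$\bar H+x_0-x_0^2=(r+1)x_0,\qquad(\bar\kappa-1)\bar H-\bar\kappa x_0^2=r(r+1),\qquad x_0^2+r-1=r^2-1.$$
Hence $P_{\bar\kappa,\bar H}(x_0)=0$. Since $t(r-1)=x_0$, also
$$P'_{\bar\kappa,\bar H}(x_0)=2(r+1)x_0\big[1-2x_0+\bar\kappa(r-1)-r\big]=0.$$
Comparing the coefficients of $x^4$, $x^3$ and $1$ now yields
$$P_{\bar\kappa,\bar H}(x)=(x-x_0)^2\Big[(\bar\kappa+1)x^2+2\big((\bar\kappa+1)x_0-1\big)x+\frac{\bar H(\bar H-2x_0)}{x_0^2}\Big]\ge0\quad(x\ge0), \tag{10}$$
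because all three coefficients in the bracket are positive.

For $r\ge3$ we have $\bar H>2rt=r(\bar\kappa-1)$. By (9) and (10), $H=\bar H$ then works for every $\kappa<\bar\kappa$, so $\kappa_r\ge\bar\kappa$. Part (A) and Corollary B.5 with $k=1$ give $\kappa_r\le\bar\kappa$. Thus $\delta_r=t/(1+t)$, as claimed. The formula for $c$ follows from $\bar H+r=r^2/\delta_r$.

### C.3 Part (B)

Choose $\kappa$ with $\kappa_r<\kappa<\frac{1+\delta}{1-\delta}$. If $r\ge2$ and $\kappa>\bar\kappa$, Corollary B.5 applies. So assume that $r=1$ or $\kappa\le\bar\kappa$.

Put $H_0=r(\kappa-1)$. For every $H\ge H_0$, the polynomial $P_{\kappa,H}$ is negative somewhere in $(0,\sqrt H)$. Indeed, take $\kappa'\in(\kappa_r,\kappa)$. By the definition of $\kappa_r$, the polynomial $P_{\kappa',H}$ is nonpositive at some point of $[0,\sqrt H]$. It is positive at both endpoints, so this point is interior, and there (9) is strict.

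Fix $x\in(0,\sqrt{H_0})$ with $P_{\kappa,H_0}(x)<0$. Then $\Delta:=(\kappa-1)H_0-\kappa x^2>0$. In Proposition B.4 take
$$k=1,\qquad p=\sqrt{\frac{\Delta}{x^2+r-1}},\qquad e=\frac px.$$
Then $N=1+\Delta/x^2$, $\eta_0=H_0/x^2$ and $\Omega=\sqrt{H_0\eta_0}>0$. Define
$$J(H)=\gamma N-p+\Gamma\sqrt{\eta_0/H}.$$
The last condition in (7) is $J(H_0)<0$. It holds because
$$x^2J(H_0)=H_0+x-x^2-\sqrt{\Delta(x^2+r-1)}<0.$$

It remains to check $\Gamma\ge0$. For $r=1$ we have $\Gamma=1$. For $r\ge2$, (9) and (10) give $P_{\kappa,\bar H}\ge0$ on $[0,\sqrt{\bar H}]$, and therefore $\bar H<H_0$.

Put $\bar x=\sqrt{\bar H/\eta_0}\le\sqrt{\bar H}$. Then $\bar x^2\big(p^2+(r-1)e^2\big)=(\kappa-1)\bar H-\kappa\bar x^2$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\bar x^2J(\bar H)&=\bar H+\bar x-\bar x^2-\bar x\big(\bar xp+(r-1)e\big)\\&\ge\bar H+\bar x-\bar x^2-\sqrt{\big((\kappa-1)\bar H-\kappa\bar x^2\big)(\bar x^2+r-1)}\ \ge0.\end{aligned}$$
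Thus $J(H_0)<J(\bar H)$ while $H_0>\bar H$, which forces $\Gamma>0$. Proposition B.4 now proves (B).

### C.4 The Values for $r=1,2$

With $u=\kappa-1$, the polynomial $P_{\kappa,H_0}$ equals
$$\begin{aligned}&(u+2)x^4-2x^3+(1-2u-u^2)x^2+2ux+u^2&&(r=1),\\&(u+2)x^4-2x^3+(2-3u-2u^2)x^2+4ux+2u^2&&(r=2).\end{aligned}$$
If it is positive on $[0,\sqrt{H_0}]$, then increasing $H$ slightly shows $\kappa\le\kappa_r$. If it takes a negative value there, then the construction in C.3 and part (A) show $\kappa\ge\kappa_r$. For $r=2$ this uses $\bar H<H_0$, that is, $u>1+\sqrt2$.

The minimum changes sign at $u\approx3.933$ for $r=1$, and at $u\approx2.822$ for $r=2$. The stated values follow from $\delta_r=u/(u+2)$. ∎

## D Proof of Theorem 4.1

Part (B) is Corollary B.5. For (C), the minimum of $r(q+k)/(k(r^*-k))$ over real $k\in(0,r^*)$ is attained at $k=\sqrt{rq}-q$. It equals $t^2$, where in this appendix
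$$t=\frac{1}{1-\sqrt{q/r}}\in(1,2],\qquad\underline\delta=\frac t{1+t}.$$
This gives equality when $rq$ is a square. In general, rounding $k$ changes $k/r$ by at most $1/r$, which gives the limit.

For (A), let $\kappa=\frac{1+\delta}{1-\delta}<1+2t$ and $H=r(t+1)/(t-1)$. The stated $c$ satisfies $c^2=(1+\delta)/(H+r)$, so it suffices to show that $(\kappa,H)$ is safe. Since $r^*=r(2t-1)/t^2$,
$$\kappa r^*<4r\le\frac{2rt}{t-1}=H+r.$$

Suppose (5) holds. Taking $\tau=0$ shows $H>x^2$, so (5) becomes strict when $\kappa$ is replaced by $1+2t$. Rearranging gives
$$r\,\Theta(\tau)>x^2B(\tau)\quad\text{for all }\tau\ge0, \tag{11}$$
where
$$\Theta(\tau)=\frac{2(t+1)(t-\tau)}{t-1}+\tau^2-\frac{(t-1)^2}{t^2}(a+\tau)^2,\qquad B(\tau)=\Big(1+\frac\tau a\Big)^2-(\tau^2+2\tau-2t).$$

*Case 1: $B(t+1)\ge0$.* On $(1,2]$ we have $(t-1)^3-(t^2-3)=(t-2)(t^2-2t-1)\ge0$. Using this and $a\ge1$,
$$\Theta(t+1)\le\frac{(t+1)(t^2-3)}{t-1}-\frac{(t-1)^2(t+2)^2}{t^2}\le(t-1)^2\Big[t+1-\frac{(t+2)^2}{t^2}\Big]<0.$$
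This contradicts (11).

*Case 2: $B(t+1)<0$.* Since $B(0)>0$, there is $\tau\in(0,t+1)$ with $B(\tau)=0$. Consider the concave function $s(\tau)=\sqrt{\tau^2+2\tau-2t}$. At the chosen point, $s=1+\tau/a>1$ and $a+\tau=\tau s/(s-1)$. Hence
$$\frac{\Theta(\tau)}{\tau^2}=\frac{2(t+1)(t-\tau)}{(t-1)\tau^2}+1-\zeta^2,\qquad\zeta=1+\frac{t-s}{t(s-1)}.$$
Since $s(t)=t$ and $s'(t)=(t+1)/t$, concavity gives $t-s\ge(t-\tau)(t+1)/t$. Together with $1-\zeta^2\le2(1-\zeta)$, this yields
$$\Theta(\tau)\le\frac{2(t+1)(t-\tau)\,\varphi(\tau)}{(t-1)\,t^2\,(s-1)},\qquad\varphi(\tau)=t^2\big(s(\tau)-1\big)-(t-1)\tau^2.$$

The function $\varphi$ is concave and $\varphi(t)=0$. Also $s(t+1)=\sqrt{(t+1)^2+2}\ge t+5/4$, so
$$\varphi(t+1)\ge\tfrac14(2-t)(2+3t)\ge0.$$
Therefore $\varphi\ge0$ on $[t,t+1]$, and $\varphi\le0$ to the left of $t$. It follows that $\Theta(\tau)\le0$, which again contradicts (11). ∎

## E Proofs of Theorems 5.1 and 5.2

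We first record the known MSE counterexample (see McRae and Zhang, 2026) in a form that has a strict barrier.

**Lemma E.1.** *Let $\kappa>1+2\sqrt{r/r^*}$ in (6). There are $D$, $M^*\in\mathcal M_{r^*}$ and $M_0$, supported on $r+r^*$ coordinates, and a bounded relatively open set $\mathcal U\subset\mathcal M_r$, with the following properties. The set $\mathcal U$ contains $M_0$ but not $M^*$. The function $Q_D(M-M^*)$ is minimized over $\mathcal U$ at $M_0$, and it is strictly larger on $\partial\mathcal U$.*

*Proof.* Let $p=\sqrt{r/r^*}$, and choose $\beta<1$ with $2\gamma r<r^*\beta p$. Put $D=I_r\oplus(-pI_{r^*})$ and $M^*=0\oplus(\beta+p)I_{r^*}$. The function
$$g(s)=\operatorname{dist}(M^*+sD,\mathcal M_r)^2+\gamma s^2\|D\|_F^2$$
has $g'(1)=2(2\gamma r-r^*\beta p)<0$. So its minimum on $[1,\infty)$ is attained at some $s_0>1$, with $g(s_0)<g(1)$.

Let $M_0$ be a diagonal nearest point of $\mathcal M_r$ to $M^*+s_0D$. Minimality in $s$ gives $s(M_0-M^*)=s_0$ and $Q_D(M_0-M^*)=g(s_0)$. For every $M\in\mathcal M_r$ we have $Q_D(M-M^*)\ge g(s(M-M^*))$. Therefore
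$$\mathcal U=\{M\in\mathcal M_r:\ s(M-M^*)>1,\ Q_D(M-M^*)<g(1)\}$$
has the required properties. ∎

### E.1 Proof of Theorem 5.1

Let $\ell(u)=\min_{\|v\|^2=u}L(v)$, which is continuous. Suppose first that $\ell$ has a local minimizer $u>0$. Then $L$ has a local minimizer $v_0\ne0$. Scale and rotate any $\delta$-RIP instance with $M^*\ne0$ so that $v(0)=v_0$. Then $X=0$ is spurious.

Otherwise $\ell(1)>\ell(0)$, so $\ell<\ell(1)$ on some interval $[0,u_1]$. On this interval $\ell$ is strictly increasing. Indeed, if $u'<u''\le u_1$ and $\ell(u'')\le\ell(u')$, then $\ell$ has an interior minimizer on $[u',1]$.

Lemmas E.1 and B.1 give a $\delta$-RIP instance on which $\|v(X)\|^2$ has a spurious local minimizer $\hat X$. Scale $M^*$ and $\hat X$ so that $\|v(\hat X)\|^2<u_1$. Rotate $\mathcal A$ so that $v(\hat X)$ minimizes $L$ on its sphere. Then for $X$ near $\hat X$,
$$L(v(X))\ge\ell(\|v(X)\|^2)\ge\ell(\|v(\hat X)\|^2)=L(v(\hat X)).\qquad∎$$

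### E.2 Proof of Theorem 5.2

By scaling, take $h=1$. Put $\rho(t)=t^2+1-e^{-t^2}$. We claim that for every $R'$,
$$mL_1(v)=\sum_i\rho(v_i)+O_{R'}(1/m)\qquad\text{if }\ \sum_iv_i=0\ \text{ and }\ \|v\|\le R'. \tag{12}$$
Since the $v_j$ sum to zero,
$$mL_1(v)=\sum_iv_i^2-\sum_i\log\Big(1+\frac{\psi(v_i)}m\Big),\qquad\psi(x)=\sum_j\big(e^{2xv_j-v_j^2}-1-2xv_j\big).$$
For $|x|\le R'$, the $j$th summands of $\psi$ and $\psi''$ are $O_{R'}(|v_j|^2)$. So both functions are $O_{R'}(1)$. The sum of logarithms therefore equals
$$\frac1m\sum_i\psi(v_i)+O(1/m)=\psi(0)+O(1/m),$$
which proves (12).

For large $m$ the same computation holds for complex $v$, and both sides are holomorphic. Apply (12) on a slightly larger ball and use Cauchy's estimate along complex lines. This shows that, on the hyperplane $\sum_iv_i=0$, the two Hessians differ by $O(1/m)$ in operator norm. Both functions are even, so their gradients differ by $O(\|v\|/m)$.

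**Part (A).** We have $2\le\rho'(t)/t\le4$ and $\rho''\le4$. Let $X$ be second-order critical, and define $M$, $E$ and $V$ as in Proposition A.2. The compression of $\mathcal A^*\nabla(mL_1)(v)$ to $V$ is
$$S_0=\mathcal BE+O(\|E\|_F/m).$$
Here $\mathcal B$ is the compression of $\mathcal A^*\operatorname{diag}(\rho'(v_i)/v_i)\mathcal A$, whose spectrum lies in $[2(1-\delta),4(1+\delta)]$. The test directions used in Proposition A.2 give
$$S_0M=0,\qquad S_0\succeq-\big(4(1+\delta)+O(1/m)\big)\sigma_r(M)I.$$

For $\delta<1/5$ we have $2(1+\delta)/(1-\delta)<3$. So for large $m$, a positive multiple $S$ of $S_0$ satisfies (3) with $\lambda=0$ and some $\kappa<3$.

In case (a) of Lemma A.1, $\langle S,E\rangle\le0$. In case (b), take $\tau\in(\frac{\kappa-1}2,1)$ in (4). This forces $x=0$ and $\eta=0$, so $\langle S,E\rangle=0$. In both cases $E=0$.

**Part (B).** Apply Lemma E.1 with $\kappa=2(1+\delta)/(1-\delta)>3$. Write $E=\alpha D/\|D\|_F+E_\perp$ with $E_\perp\perp D$, and define
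$$\mathcal A(E)=\Big(\sqrt{\tfrac{1-\delta}2}\,\alpha,\ -\sqrt{\tfrac{1-\delta}2}\,\alpha,\ \sqrt{1+\delta}\;\mathcal JE_\perp\Big).$$
Here $\mathcal J$ is an isometry onto the span of $n(n+1)/2-1$ nonconstant discrete cosine vectors in $\mathbb R^{m-2}$. This operator is centered and $\delta$-RIP.

The entries of $\mathcal JE_\perp$ are $O_n(\|E\|_F/\sqrt m)$, and $\rho(t)=2t^2+O(t^4)$. By (12), uniformly on bounded sets as $m\to\infty$,
$$mL_1(\mathcal A(E))\to2(1+\delta)\,Q_D(E)+2\big(1-e^{-(1-\delta)\alpha^2/2}\big).$$
The last term lies in $[0,2]$.

Scale $M^*$, $M_0$ and $\mathcal U$ by a factor depending only on $r$ and $\delta$, so that $Q_D(M-M^*)$ on $\partial\mathcal U$ exceeds its value at $M_0$ by at least $2$. For large $m$, the minimum of the kernel loss over $\overline{\mathcal U}$ is then attained in $\mathcal U$. This is a spurious local minimizer within distance $C(r,\delta)$ of $M^*$. ∎
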